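# Reflection Groups, Loopy Belief Propagation and Point Pattern Matching in Arbitrary Scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

McAuley, Caetano and Barbosa match an $n$-point planar template by passing messages around a cycle of triangles, and justify the method by global rigidity. Rigidity concerns one assignment at a time, whereas messages can combine triangles from anywhere in the scene. We ask which models cannot be misled by any scene.

For generic planar templates, we characterize the triangle models whose local polytope is always the convex hull of the true matches. The criterion is a combinatorial count, and it forces at least $3n-8$ triangles. This bound is attained by a model on which max-product belief propagation is also correct in every scene. For the cycle of triangles, max-product is correct in every scene if and only if $n\le 6$. The failure is special to the plane: in every dimension $d\ge3$, the corresponding cycle of $n$ simplices has both guarantees.

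## 1 Introduction

In isometric point pattern matching, one looks for a congruent copy of a template $\mathcal T$, with $n$ points, inside a scene $\mathcal S$, with $m$ points. Caetano et al. [1] solved the planar problem by exact inference on a 3-tree, which is a globally rigid graph with cliques of size 4. McAuley, Caetano and Barbosa [2] reduced the clique size to 3 by using the square of a cycle. They derived optimality from its global rigidity and from Weiss's analysis of belief propagation on a single loop [3]. Their model was subsequently used in [4, 5].

However, belief propagation cannot distinguish a model from its covers [6]. A strip of triangles in the scene might wind around the template many times before closing, and the rigidity of the graph does not exclude this. So which models remain correct when the rest of the scene is arbitrary?

We know of no earlier treatment of this question. The faster exact methods of [7, 8] do not rely on loopy inference. The results on semidefinite relaxations in [9] and on Weisfeiler–Leman tests in [10] compare two whole point sets, so they involve no clutter.

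In this paper we give a necessary and sufficient condition for the standard linear relaxation of a planar triangle model to describe exactly the true matches in every scene. The condition requires $3n-6$ edges, compared with the $2n$ used in [2]. It is met by the 3-tree of [1] when its 4-cliques are replaced by their triangles, and we show that max-product is correct on that model. Thus loopy inference with cliques of size 3 does suffice.

We then settle the case of the cycle. For every generic planar template with $n\ge7$, we construct a scene of at most $27n$ points that contains no match, although max-product reports perfect beliefs. In particular, the optimality claim of [2] needs an assumption on the scene. No such scene exists when $n\le6$, or in any higher dimension. The reason is the one behind the Banach–Tarski paradox: the isometry group of the plane is solvable, while that of space contains free groups.

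## 2 Background

Let $\mathcal T=(p_1,\dots,p_n)$ lie in $\mathbb R^d$, with $d\ge2$, $n\ge d+2$, and any $d+1$ points affinely independent. The template is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A *scene* is any finite set $\mathcal S\subset\mathbb R^d$, and it may depend on $\mathcal T$. A *copy* is an isometry $g$, of either orientation, with $g\mathcal T\subseteq\mathcal S$.

A *model* is a family $\mathcal F$ of $(d+1)$-element *cliques* covering $\{1,\dots,n\}$. Its edge set $E=E(\mathcal F)$ consists of the pairs contained in a clique. As in the noiseless case of [1, 2], an assignment of scene points to a clique $F$ has potential 1 if it preserves the distances within $F$, and 0 otherwise. An assignment of potential 1 extends to a unique isometry, which we call a *state* of $F$.

Suppose two cliques share a set $e$ of $d$ vertices. Let $r_e$ be the reflection in the hyperplane through the corresponding template points. States $g$ and $g'$ agree on $e$ exactly when $g'=g$ or $g'=gr_e$. We call the second case a *fold*. This use of reflections is familiar in distance geometry [11].

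The *local polytope* [12] consists of the families of probability distributions $\mu_F$, one on the states of each clique, whose marginals agree on all intersections of cliques. We view each $\mu_F$ as a finitely supported function on the isometry group. Agreement on $e$ then reads

$$\mu_F(g)+\mu_F(gr_e)=\mu_{F'}(g)+\mu_{F'}(gr_e)\qquad\text{for all }g.\tag{1}$$

**Definition 1.** A model is *faithful* for $\mathcal T$ if, in every scene, every point of the local polytope has all the $\mu_F$ equal.

An isometry that is a state of every clique is a copy. Faithfulness therefore says that the local polytope is always the convex hull of the copies. Global rigidity says only that its *integral* points are copies.

To run max-product, we also choose a connected clique graph, in which linked cliques share $d$ vertices. Messages start at 1. With our potentials they take only the values 0 and 1 and never increase, so they converge. A state *survives* if its limiting belief is 1. As usual for zero-one potentials [13], the sets $A_F$ of survivors form the largest family of sets of states satisfying

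$$g\in A_F,\ \ F\text{ linked to }F'\text{ along }e\quad\Longrightarrow\quad g\in A_{F'}\ \text{ or }\ gr_e\in A_{F'}.\tag{2}$$

**Definition 2.** A model with a clique graph is *reliable* for $\mathcal T$ if, in every scene with at most one copy, every survivor is a copy.

Copies always survive. So on a reliable model, max-product decides whether a copy exists, and it returns the copy when that copy is unique.

Cliques of size 2 could not achieve this. For each pair of template points, take a vector whose length is their distance, and let $\mathcal S$ be the set of subset sums of these vectors. Every scene point has a neighbor at every template distance, so messages between single vertices eliminate nothing. Yet for almost all directions of the vectors, the pairs at template distances form a hypercube, which contains no triangle.

## 3 Triangle Models in the Plane

We identify $\mathbb R^2$ with $\mathbb C$. The linear part $\rho_{ij}$ of $r_{ij}$ is $z\mapsto u_{ij}\bar z$, where $u_{ij}=(p_i-p_j)/(\bar p_i-\bar p_j)$.

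**Definition 3.** A planar template has *independent directions* if the $\binom n2$ numbers $u_e$ are multiplicatively independent.

Generic templates have this property, by unique factorization of polynomials in the $p_i$ and $\bar p_i$. We assume it throughout this section.

For an integer vector $a$ indexed by pairs, write $|a|=\sum_e a_e$ and $u^a=\prod_e u_e^{a_e}$. Define

$$\gamma_a(z)=u^az\quad\text{if }|a|=0,\qquad\qquad \gamma_a(z)=u^a\bar z\quad\text{if }|a|=1.$$

These maps are distinct, and they form the group generated by the $\rho_e$. Choose one rotation $\kappa$ in each left coset of this group in $O(2)$. The linear part of any isometry $g$ is then uniquely $\kappa\gamma_{a(g)}$. A fold leaves $\kappa$ unchanged, and

$$a(gr_e)=a(g)+\det(g)\,\mathbf 1_e,\tag{3}$$

where $\mathbf 1_e$ is a standard basis vector.

Next, fix algebraically independent real numbers $\xi_e$, one for each pair. Call a real function $y$ *affine* on a set of edges if it has the form $y_e=\alpha+\beta\xi_e$ there. A function that is affine on two sets with two common edges is affine on their union.

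**Definition 4.** A model is *taut* if every function on $E$ that is affine on each triangle of the model is affine on $E$.

To describe tautness combinatorially, we use a theorem of Lovász [14], proved in full in [15]. Let $U_1,\dots,U_t$ be nonzero subspaces of $\mathbb R^E$ defined over $\mathbb Q$, and let $\xi$ have algebraically independent coordinates. Then

$$\dim\sum_i(U_i\cap\xi^\perp)=\min\sum_I\Big(\dim\sum_{i\in I}U_i-1\Big),$$

where the minimum is over partitions of $\{1,\dots,t\}$ into classes $I$. The resulting count (c) below is an instance of Whiteley's matroid on hypergraphs [16].

**Lemma 5.** *The following are equivalent.*

*(a) $\mathcal F$ is taut.*

*(b) Every partition $\mathcal F_1,\dots,\mathcal F_s$ of $\mathcal F$ satisfies $\sum_i(|E(\mathcal F_i)|-2)\ge|E|-2$.*

*(c) $\mathcal F$ contains $|E|-2$ triangles of which any $t\ge1$ cover at least $t+2$ edges.*

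*Proof.* Let $U_F$ consist of the vectors with sum zero supported on the three edges of $F$. The line $U_F\cap\xi^\perp$ is spanned by the equation saying that $y$ is affine on $F$. So $\mathcal F$ is taut exactly when these equations have rank $|E|-2$.

Suppose a class of triangles covers $k$ edges and has $c$ components under the relation of sharing an edge. It contributes $k-c-1$ to Lovász's formula, while its components taken separately contribute $k-2c$. Since $k-2c\le k-c-1\le k-2$, the rank of any subfamily is the minimum of $\sum_i(|E(\mathcal F_i)|-2)$ over its partitions.

This proves that (a) and (b) are equivalent. It also shows that a subfamily has independent equations exactly when any $t\ge1$ of its triangles cover at least $t+2$ edges. Hence (a) and (c) are equivalent. ∎

**Proposition 6.** *A taut model is faithful.*

*Proof.* We first treat linear parts. Let $\sigma_F$ be finitely supported real functions on $O(2)$ that satisfy (1) with $\rho_e$ in place of $r_e$. Fix $\kappa$, take indeterminates $X_e$, and set

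$$\alpha_F=\sum_{|a|=1}\sigma_F(\kappa\gamma_a)X^a,\qquad \beta_F=\sum_{|a|=0}\sigma_F(\kappa\gamma_a)X^a.$$

By (1) and (3), the Laurent polynomial $y_e=\alpha_F+\beta_FX_e$ is the same for every triangle $F$ containing $e$. Tautness is the nonvanishing of a minor that is an integer polynomial in $\xi$. It therefore also holds over the field $\mathbb R(X)$, with $X$ in place of $\xi$. So the pair $(\alpha_F,\beta_F)$ does not depend on $F$. As $\kappa$ was arbitrary, all the $\sigma_F$ are equal.

Now let $\mu$ lie in the local polytope. Fix a triangle $F_0$ and put $\lambda_F=\mu_F-\mu_{F_0}$. These functions also satisfy (1). Write $(\gamma,b)$ for the isometry $z\mapsto\gamma z+b$. For a real polynomial $\phi$ on $\mathbb R^2$, define

$$\sigma_F^\phi(\gamma)=\sum_b\lambda_F(\gamma,b)\,\phi(b).$$

Suppose some $\lambda_F$ is nonzero. By polynomial interpolation, some $\sigma_F^\phi$ is nonzero. Choose $\phi$ of least degree for which this happens.

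We have $(\gamma,b)r_e=(\gamma\rho_e,b+v)$, where $v=\gamma r_e(0)$ does not depend on $b$. Multiply (1) for $\lambda$ by $\phi(b)$ and sum over $b$. The polynomial $\phi(\cdot-v)-\phi$ is zero or has lower degree, so it contributes nothing. Hence the functions $\sigma_F^\phi$ satisfy (1) on $O(2)$. By the first part, they all equal $\sigma_{F_0}^\phi=0$, a contradiction. ∎

For the converse, recall that the isometry group of the plane is solvable, and hence amenable as a discrete group. By Følner's criterion, for every finite set $\Sigma$ of isometries and every $\epsilon>0$, there is a finite nonempty set $\Phi$ with $|\Phi\Sigma|\le(1+\epsilon)|\Phi|$ [17]. Counting linear equations on such a set is a device due to Tamari.

**Proposition 7.** *A faithful model is taut.*

*Proof.* Suppose a partition $\mathcal F_1,\dots,\mathcal F_s$ violates (b). Then $s\ge2$. If $k_e$ is the number of classes covering the edge $e$, then

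$$\sum_e(k_e-1)=\sum_i|E(\mathcal F_i)|-|E|\le2s-3.$$

Let $\Sigma$ contain the identity, every $r_e$, and at least $1/\epsilon$ rotations about each template point. Choose $\Phi$ as above.

Each placement of an edge by $\Phi$ is produced by two elements of $\Phi\Sigma$. So an edge has at most $(1+\epsilon)|\Phi|/2$ placements. Similarly, a vertex has at most $\epsilon(1+\epsilon)|\Phi|$ placements.

We look for real functions $\lambda_1=0,\lambda_2,\dots,\lambda_s$ on $\Phi$. We require that classes covering a common edge have equal marginals on it, and that all classes have equal marginals on every vertex. This homogeneous system has $(s-1)|\Phi|$ unknowns and at most

$$\big(s-\tfrac32+n(s-1)\epsilon\big)(1+\epsilon)|\Phi|$$

equations. For small $\epsilon$ it has a nonzero solution. Scale the solution so that $|\lambda_i|\le1$ everywhere. The vertex equations give each $\lambda_i$ total mass zero.

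In the scene $\mathcal S=\Phi\mathcal T$, set $\mu_F=(1+\lambda_i)/|\Phi|$ on $\Phi$ for $F\in\mathcal F_i$. This is a point of the local polytope whose distributions are not all equal. ∎

We next bound the size of a taut model, by an induction in the style of Henneberg.

**Proposition 8.** *A taut model has at least $3n-6$ edges and at least $3n-8$ triangles.*

*Proof.* For a graph $G$, let $Y(G)$ be the space of functions on its edges that are affine on every triangle of $G$. Call $G$ taut if all these functions are affine. The graph of a taut model is taut. By (c), $K_4$ is taut. Gluing along triangles shows that $K_5$, $K_5$ minus an edge, and all 3-trees are taut.

We claim that a taut graph with $n$ vertices, none isolated, and at least three edges has at least $3n-6$ edges. The bound on triangles then follows from (c).

Take a counterexample $G$ with the fewest vertices, and then with the fewest edges. Clearly $n\ge4$. Every edge lies in a triangle, since otherwise its indicator function would be a non-affine member of $Y(G)$. In particular, $G$ has at least five edges. If an edge $e$ lay in only one triangle, every member of $Y(G-e)$ would extend to $Y(G)$, and $G-e$ would be a smaller counterexample. So every edge lies in at least two triangles.

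Choose a vertex $v$ of degree $k\le5$. Its neighbors induce a graph $L$ of minimum degree at least 2, with $l\ge k\ge3$ edges. We use two observations.

(i) A member of $Y(G-v)$ that is affine on $L$ extends to $Y(G)$, and is therefore affine.

(ii) Restoring $v$ adds $k$ unknowns and $l$ equations, so $\dim Y(G-v)\le2+l-k$.

It suffices to make $G-v$ taut by adding at most $k-3$ edges, since this gives a smaller counterexample.

If $l=k$, then $G-v$ is already taut by (ii). If $l\ge2k-3$, adding at most $k-3$ edges turns $L$ into a complete graph or into $K_5$ minus an edge. These graphs are taut, so (i) applies.

The remaining case is $k=5$ and $l=6$. At least three vertices of $L$ have degree 2. Three such vertices cannot be pairwise adjacent, since the other two would then have degree at most 1. So there are nonadjacent vertices $w,w'$ of degree 2. The graphs $L-w$ and $L-w'$ have four edges each, share two edges, and cover $L$.

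If $G-v$ is not taut, then by (ii) the space $Y(G-v)$ is spanned by the affine functions and one further function $y$. By (i), $y$ is not affine on $L$, so we may assume it is not affine on $L-w$. Add the two edges that complete $L-w$ to $K_4$. This forces the coefficient of $y$ to vanish, and the resulting graph is taut. ∎

The bound is attained by the following model, whose graph is the 3-tree of [1].

> **Algorithm 1: Construction of the triangle model**
>
> 1. Take the base triangle $B=\{1,2,3\}$.
> 2. For each $k\ge4$, add the triangles $12k$, $13k$ and $23k$, and link each of them to $B$.
> 3. For each $k\ge4$, link $13k$ to $12k$ and to $23k$.

This model has $3n-8$ triangles. It is taut, because it consists of all the triangles of a 3-tree.

**Proposition 9.** *The model of Algorithm 1 is reliable.*

*Proof.* Give an isometry the height $\eta(g)=a_{12}(g)-a_{23}(g)$. Suppose $g\in A_B$ is not a copy, so that $gp_k\notin\mathcal S$ for some $k\ge4$.

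Apply (2) around the loop $B,12k,13k,B$. The first step must be a fold, and the other two steps do not affect the height. By (3), we reach a member of $A_B$ of height $\eta(g)+\det g$. In the same way, the loop $B,23k,13k,B$ gives a member of height $\eta(g)-\det g$. Thus every highest or lowest member of the finite set $A_B$ is a copy.

If there is no copy, then $A_B$ is empty, and so is every $A_F$.

If $g$ is the only copy, then the greatest and least heights coincide, and so $A_B=\{g\}$. The only possible survivors at a triangle $ijk$, with $i,j\in B$, are then $g$ and $gr_{ij}$. By (2), the three triangles containing $k$ allow the same set of images of $p_k$. The points $p_k,r_{12}p_k,r_{13}p_k,r_{23}p_k$ are distinct, so only $g$ survives. ∎

Together, these propositions give our first main result.

**Theorem 10.** *Let $\mathcal T$ be a planar template with independent directions. A triangle model with edge set $E$ is faithful if and only if it contains $|E|-2$ triangles of which any $t\ge1$ cover at least $t+2$ edges. The least number of triangles in a faithful model is $3n-8$. The model of Algorithm 1 attains this number and is also reliable.*

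The criterion can be tested in polynomial time [15]. The model of Algorithm 1 has $5(n-3)$ links and at most $m^3$ states per clique. Its survivors can therefore be computed in $O(nm^3)$ total time by counting supports and deleting each state at most once, as in [18].

## 4 The Cyclic Model

The cyclic model in $\mathbb R^d$ has cliques $F_i=\{i,\dots,i+d\}$, with indices modulo $n$, and links $F_{i-1}$ to $F_i$. For $d=2$ it is the model of [2]. Let $r_i$ be the reflection in the hyperplane $H_i$ through $p_i,\dots,p_{i+d-1}$. Throughout this section, $\mathcal T$ is generic.

A *walk* is a sequence of states $g_t$ of $F_t$ with $g_t\in\{g_{t-1},g_{t-1}r_t\}$. It is *closed* if it is indexed by $t\in\mathbb Z/Nn\mathbb Z$ for some number of laps $N\ge1$. A fold at time $t$ has *label* $t\bmod n$.

**Lemma 11.** *Every state on a closed walk survives. If all closed walks are constant in every scene with at most one copy, then the cyclic model is reliable.*

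*Proof.* The states on a closed walk satisfy (2), so they survive.

By (2), any survivor lies on a two-sided infinite walk. There are finitely many states, so this walk meets a closed walk both before and after the survivor. A constant closed walk is a copy. Under the hypothesis, both meetings therefore occur at the unique copy $g$. Joining them by constant steps at $g$ puts the survivor on a closed walk, so it equals $g$. ∎

We begin with higher dimensions. Freeness of generic rotations and reflections is classical [17]; we include a short proof of the form we need.

**Proposition 12.** *For $d\ge3$, the cyclic model is faithful and reliable.*

*Proof.* Write $H_i=\{x:w_i^{\mathsf T}x=1\}$. By induction on $k\le d$, the intersection $H_j\cap\dots\cap H_{j-k+1}$ is the affine hull of $p_j,\dots,p_{j+d-k}$. Taking $k=d$ shows that the template is a rational function of the $w_i$. Hence the $nd$ coordinates of the $w_i$ are algebraically independent.

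Suppose $r_{i_1}\cdots r_{i_q}$ is the identity, where $q\ge1$ and consecutive indices differ. Taking linear parts and clearing denominators gives

$$\prod_{k=1}^q\big(w_{i_k}^{\mathsf T}w_{i_k}\,I-2w_{i_k}w_{i_k}^{\mathsf T}\big)=\Big(\prod_{k=1}^qw_{i_k}^{\mathsf T}w_{i_k}\Big)I.$$

This is a polynomial identity, so we may substitute the complex vectors

$$w_j=\big(1-j^2,\ \sqrt{-1}\,(1+j^2),\ 2j,\ 0,\dots,0\big).$$

They satisfy $w_j^{\mathsf T}w_k=-2(j-k)^2$. The right side becomes zero, while the left side becomes a nonzero multiple of $w_{i_1}w_{i_q}^{\mathsf T}$. This contradiction shows that the edges $\{g,gr_i\}$ form a forest on the isometry group.

Now let finitely supported functions $\mu_{F_i}$ satisfy (1) along the links, and put $\delta_i=\mu_{F_i}-\mu_{F_{i-1}}$. Then $\delta_i(gr_i)=-\delta_i(g)$. Mark the edge $\{g,gr_i\}$ when $\delta_i(g)\ne0$. Finitely many edges are marked. Since $\sum_i\delta_i(g)=0$, no vertex meets exactly one marked edge. In a forest, this means that no edge is marked. So the $\mu_{F_i}$ are equal, and the model is faithful.

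Given a closed walk, let $\mu_{F_i}(g)$ count the times $t\equiv i$ with $g_t=g$. These functions satisfy (1) along the links, so they are equal, and every $g_t$ is a copy. Lemma 11 now gives reliability. ∎

In the plane, the $r_i$ do satisfy further relations, which we now determine. Write $H_j=\{z:\operatorname{Re}(z\bar\nu_j)=h_j\}$, with $|\nu_j|=1$ and $h_j$ real. Then

$$r_j(z)=2h_j\nu_j-\nu_j^2\bar z,\qquad p_j=\frac{2\nu_{j-1}\nu_j\,(h_j\nu_{j-1}-h_{j-1}\nu_j)}{\nu_{j-1}^2-\nu_j^2}.\tag{4}$$

Complex conjugation inverts each $\nu_j$ and fixes each $h_j$. So the field generated by these $2n$ numbers contains every $p_j$ and $\bar p_j$, and the $2n$ numbers are algebraically independent.

Let $D$ be the graph on $\{a\in\mathbb Z^n:|a|\in\{0,1\}\}$ in which each $a$ with $|a|=0$ is joined to $a+\mathbf 1_j$ by an edge labeled $j$. As in (3), a word in the $r_j$ traces a path in $D$ starting at 0. Its *flow* on an edge is the net number of traversals from the side $|a|=0$ to the side $|a|=1$.

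The next lemma is a form of the Magnus embedding. For three lines, the group was determined by Isola and Piergallini [19].

**Lemma 13.** *If a word has product $g$, then*

$$g(0)=2\sum_jh_jf_j,\qquad f_j=\sum_{\text{edges }aa'\text{ labeled }j}\operatorname{flow}(aa')\,\nu^{a+a'}.\tag{5}$$

*The polynomial $f_j$ determines the flow on the edges labeled $j$. The product $g$ is the identity if and only if the flow is zero.*

*Proof.* By (4), a step from $a$ to $a'$ with label $j$ adds $2h_j\gamma_a(\nu_j)$ to the translation part. Since $u_{j,j+1}=-\nu_j^2$, the number $\gamma_a(\nu_j)$ equals $\nu^{a+a'}$ if $|a|=0$, and $-\nu^{a+a'}$ if $|a|=1$. This proves (5).

Different edges have different sums $a+a'$. By algebraic independence, $f_j$ determines the flow on its edges, and $g(0)=0$ exactly when the whole flow is zero. A path with zero flow is closed, so in that case the linear part is also trivial. ∎

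**Proposition 14.** *For $d=2$ and $n\le6$, the cyclic model is reliable.*

*Proof.* By Lemma 11, it is enough to find two copies on any nonconstant closed walk. If consecutive folds occur at times $s<t$, the state between them maps $p_s,\dots,p_{t+1}$ into $\mathcal S$. It is therefore a copy whenever $t-s\ge n-2$.

The folds of the walk trace a closed path in $D$ with zero flow. Split the labels into the groups $\{1,2,3\}$ and $\{4,\dots,n\}$. Give a vertex $a$ the height

$$a_1+a_2+a_3-a_4-\dots-a_n.$$

At each vertex of $D$, the edges of one group go up and those of the other go down. So at a highest vertex of the path, all edges used belong to one group.

Because the flow is zero, the labels of the arrivals at this vertex form the same multiset as the labels of the departures. Hence some visit arrives with label $i$ and leaves with a label $j\le i$. Both lie in one group, so $i-j\le2$. The time between these two folds is positive and congruent to $j-i$ modulo $n$, so it is at least $n-2$. This gives a copy.

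A lowest vertex gives a copy in the same way. The two copies have different linear parts. ∎

**Proposition 15.** *For $d=2$ and $n\ge7$, there is a scene of at most $27n$ points that has a closed walk but no copy.*

*Proof.* **The walk.** We write words by their labels, so that inversion is reversal. Put

$$C=51473625,\qquad P=2C2,\qquad Q=1C1,\qquad R=C^{-1},$$

$$W=P\,R^{-1}\,Q\,P^{-1}\,R\,Q^{-1}.$$

Let $s_0=0,s_1,\dots,s_6$ be the partial sums of $\mathbf 1_1-\mathbf 1_4+\mathbf 1_7-\mathbf 1_3+\mathbf 1_6-\mathbf 1_2$. Each of $P,Q,R$ traces a path in $D$ from 0 to $s_6$. With $0\le i\le6$, their interior vertices are as follows.

| Path | Interior vertices |
|---|---|
| $P$ | $\mathbf 1_2,\quad\mathbf 1_2-\mathbf 1_5+s_i,\quad\mathbf 1_2+s_6$ |
| $Q$ | $\mathbf 1_1,\quad\mathbf 1_1-\mathbf 1_5+s_i,\quad\mathbf 1_1+s_6$ |
| $R$ | $\mathbf 1_5+s_6-s_i$ |

These vertices and the two endpoints are all distinct. To see this, compare fifth coordinates and note that no difference $s_i-s_{i'}$ equals $\mathbf 1_1-\mathbf 1_2$. So $W$ traverses each edge of the three paths exactly once in each direction. By Lemma 13, its product is the identity.

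Starting from the identity, go around the clique cycle and perform the folds of $W$ in order, each at the first opportunity. Cyclically consecutive letters of $W$ differ by $\pm3$ or $\pm4$, except where 1 is followed by 2. The times between folds are therefore $1$, $3$, $4$, $n-3$ or $n-4$. Since $n\ge7$,

$$\text{any }n-3\text{ consecutive times include a fold.}\tag{6}$$

The number of laps is the number of descents in the cyclic word $W$. There are three inside each of the three blocks $C$, four inside each of the three blocks $C^{-1}$, and one after each block. This makes 27 laps.

We thus obtain isometries $g_t$ for $t\in\mathbb Z/27n\mathbb Z$. Let $x_t=g_tp_t$ and $\mathcal S=\{x_t\}$. Since $r_t$ fixes $p_t$ and $p_{t+1}$, the isometry $g_t$ sends $p_t,p_{t+1},p_{t+2}$ to $x_t,x_{t+1},x_{t+2}$. So $(g_t)$ is a closed walk in $\mathcal S$.

**Absence of a copy.** A copy would give times $t_j$, for $j\in\mathbb Z/n\mathbb Z$, with

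$$|x_{t_j}-x_{t_{j+1}}|^2=|p_j-p_{j+1}|^2.\tag{7}$$

These are identities of rational functions in $\nu$ and $h$. By (4) and (5), neither $x_t$ nor $\bar x_t$ has a pole along $\nu_{k-1}=\nu_k$ unless $t\equiv k\pmod n$. The right side of (7) has such poles for $k=j$ and for $k=j+1$. Hence $\{t_j,t_{j+1}\}\equiv\{j,j+1\}$ for every $j$, which forces $t_j\equiv j\pmod n$.

Fix $j$. The states at times $t_j$ and $t_{j+1}$ cut the walk into two arcs. Let $k\in\{1,\dots,7\}$ be a label other than $j-1,j,j+1$. Neither $p_j$ nor $p_{j+1}$ involves $h_k$. Comparing coefficients of $h_k^2$ in (7) therefore shows that $f_k$ has the same value at both times. So each arc has zero flow on the edges labeled $k$. In other words, the two traversals of any such edge lie in the same arc.

If two edges belong to different paths among $P,Q,R$, their traversals alternate around $W$. If both are labeled $k$, all four traversals must then lie in one arc. Each of the three paths has an edge labeled $k$. It follows that all folds labeled $k$ lie in one arc.

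That arc meets all six blocks $C^{\pm1}$. At most two blocks meet both arcs, so it is the same arc for every $k$. The other arc can therefore contain only folds labeled $j-1$, $j$ or $j+1$.

Unless this other arc is the single step from $t_j$ to $t_{j+1}=t_j+1$, it contains $n-3$ consecutive times with labels $j+2,\dots,j-2$. This would contradict (6). Hence $t_{j+1}=t_j+1$ for all $j$. Summing over $j$ gives $n\equiv0\pmod{27n}$, which is false. ∎

We can now give the complete answer for the cycle.

**Theorem 16.** *Let $\mathcal T$ be a generic template of $n\ge d+2$ points in $\mathbb R^d$. If $d\ge3$, the cyclic model is faithful and reliable. If $d=2$, it is faithful if and only if $n=4$, and it is reliable if and only if $n\le6$.*

*Proof.* The case $d\ge3$ is Proposition 12. In the plane, the model has $n$ triangles, and $n<3n-8$ when $n\ge5$. For $n=4$ it consists of all the triangles of $K_4$. So Theorem 10 settles faithfulness. Reliability is settled by Lemma 11 and Propositions 14 and 15. ∎

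The failure persists for soft potentials, including the Gaussian potentials of [2]. Suppose the clique potentials lie in $[0,1]$ and equal 1 exactly on distance-preserving assignments. Unnormalized beliefs then never exceed 1, and along the walk of Proposition 15 they equal 1 at every iteration.

Add a distant copy of $\mathcal T$ to that scene. The false states tie with the true ones. Now jitter the added points by an arbitrarily small amount. For almost every jitter, no distance-preserving triangle uses an added point. Every maximizer of every clique belief then lies in the false part of the scene, at every iteration. This is consistent with [3], whose guarantee requires convergence to beliefs with unique maximizers.

## 5 Conclusions

Global rigidity does not by itself make loopy inference correct in the presence of clutter. In the plane, the linear relaxation of a triangle model describes exactly the true matches when the count of Theorem 10 holds, and only then. This takes $3n-8$ triangles, and a model of that size also makes max-product correct. The sparser cycle of [2] is reliable for planar templates of at most six points, and for templates of every size in higher dimensions.

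Our positive results concern exact matching with distance potentials, and they do not improve the running time of specialized matching algorithms. We have not characterized the reliable planar models, which by Theorem 16 include some that are not faithful. We also do not know whether cliques of size less than $d+1$ can suffice when $d\ge3$.
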